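# Local Solution Counts and Error Bounds for Smoothed Complementarity Problems and Exponential Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing of Chen and Mangasarian turns a linear complementarity problem in $n$ variables into the equation $e^{-\alpha x}+e^{-\alpha(Mx+q)}=\mathbf 1$. Outside the class of $P_0$ matrices, its solutions may be degenerate or nonisolated. For every $M$, we bound three quantities by $2^{O(n\log n\log\log n)}$. The first is the multiplicity of a solution that is isolated in complex space. The second is the number of nondegenerate solutions near a given point under all sufficiently small perturbations of the data. The third is the reciprocal of the exponent in a local error bound. The theory of Pfaffian functions gives $2^{O(n^2)}$, and examples attain $2^n$. The results follow from a theorem on polynomial equations restricted to a leaf of commuting polynomial vector fields, which also covers all fewnomial systems. They are local, and do not improve the bound on the total number of solutions.

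**Key Words:** Smoothing, linear complementarity, error bounds, fewnomials, Noetherian functions.

## 1 Introduction

The equation

$$e^{-\alpha x}+e^{-\alpha(Mx+q)}=\mathbf 1 \tag{1}$$

is what the linear complementarity problem $x=(x-Mx-q)_+$ in $R^n$ becomes when the plus function is replaced by $p(x,\alpha)=\frac1\alpha\log(1+e^{\alpha x})$. Chen and Mangasarian [7] derived (1) and showed that its Jacobian is nonsingular when $M$ is a $P_0$ matrix. For other matrices, a smoothing method may meet singular solutions. One then wants to know how many solutions can branch from such a point, and how well the residual measures the distance to the solution set. The original problem has $2^n$ linear pieces. Can smoothing create much more degeneracy than that?

Hölderian error bounds hold for all analytic systems [15], but without an explicit exponent. Explicit bounds come from Khovanskii's theory of fewnomials [13, 4], which allows $2^{O(n^2)}$ nondegenerate solutions of (1). Gabrielov [9] proved local bounds of the same size for multiplicities, for solutions branching from a point, and for Łojasiewicz exponents. See [18] for a recent account of the multiplicity problem.

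For the larger class of Noetherian functions, Gabrielov and Khovanskii [11] bounded multiplicities of isolated solutions. Binyamini and Novikov [6] treated deformations of nonisolated solutions, with a doubly exponential bound. For (1), both estimates exceed Gabrielov's. Bounds of size $2^{O(N\log N)}$ in $N$ functions are known for multiplicities in one independent variable [10, 5].

Our main result, Theorem 3.1, comes within a factor $\log\log N$ in the exponent of that size. It allows any number of independent variables and nonisolated solutions, provided the defining vector fields commute. We take from [10, 11] the idea of integrating the multiplicity with respect to the Euler characteristic, and add two ideas.

In Section 2 we bound such an integral without describing the sets on which the multiplicity is constant. Bézout's theorem expresses the multiplicity at one point through those at other points, which are less degenerate. In Section 3 we remove the assumption that the solution is isolated. On a level set of a generic monomial, a rotation argument cancels the contribution of every leaf except the one of interest. Section 4 applies the theorem to exponential sums and to (1). Section 5 gives lower bounds.

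A word about notation. Norms are Euclidean, and $1_A$ is the indicator of $A$. We write $0<\eta\ll\rho\ll1$ when $\rho$ is sufficiently small and $\eta$ is sufficiently small in terms of $\rho$. Dimensions are complex, that is, half the real dimension. For a holomorphic germ $G=(G_1,\dots,G_c)$ at $0\in C^c$, the multiplicity is $\mu(G)=\dim\mathcal O_0/(G_1,\dots,G_c)$, which is zero if $G(0)\ne0$. The corank of $G$ is $c-\operatorname{rank}\nabla G(0)$.

We denote by $\chi$ the Euler characteristic with compact supports. It is additive, and equals $1$ on a closed ball and $0$ on a half-open interval. A constructible function is a locally finite integer combination of indicators of subanalytic sets. It is *complex constructible* if the sets can be taken complex analytic. Integrals are defined by $\int1_A\,d\chi=\chi(A)$, for $A$ semialgebraic or relatively compact. Integration over the fibers of a map $\pi$ is written $\pi_*$, and Fubini's theorem holds [8].

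Given a constructible function $\psi$ and a real analytic function $\theta$, put

$$\psi^+(y)=\int_{\{\|y'-y\|\le\delta,\ \theta(y')=\theta(y)+\tau\}}\psi(y')\,d\chi,\qquad 0<\tau\ll\delta\ll1 .$$

**Lemma 1.1** ***Properties of the Euler integral***

1. *The value $\psi^+(y)$ does not depend on the analytic coordinates used. If $\pi$ is analytic and proper on the support of $\psi$, then $(\pi_*\psi)^+=\pi_*(\psi^+)$, where $\theta\circ\pi$ is used on the source.*
2. *If $\psi$ is invariant near $y$ under the flow of an analytic vector field $v$ with $v\theta=1$, then $\psi^+(y)=\psi(y)$.*
3. *Let $Y\subset C^m$ be defined by polynomials of degree at most $E$, where $E\ge2$. Let $\Omega$ be defined by one real quadratic inequality $\omega\ge0$. Then $|\chi(Y\cap\Omega)|\le(2E)^{2m+2}$.*

**Proof** Part 1 is the standard commutation of specialization with proper direct images; see [12, Chapters II, VIII, IX] and [16].

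For part 2, straighten the flow so that $\psi$ is independent of $\theta$. The integral of a constructible function over a small closed ball is its value at the center.

For part 3, a compact real algebraic set in $R^l$ defined in degree $E$ has total Betti number at most $(2E)^l$ [17]. An arbitrary such set $Z$ has the same $\chi$ as $Z\cap\{\|y\|<T\}$ for large $T$. Hence

$$2\chi(Z)=\chi\{(y,\tau):y\in Z,\ \|y\|^2+\tau^2=T^2\}-\chi\{y\in Z:\|y\|=T\},$$

and $|\chi(Z)|\le(2E)^{l+1}$. Apply this to both terms of

$$2\chi(Y\cap\Omega)=\chi\{(y,\tau):y\in Y,\ \omega(y)=\tau^2\}+\chi\{y\in Y:\omega(y)=0\}.\qquad\square$$

## 2 Families of Polynomial Systems

Let $J^r_c$ be the space of polynomial maps $C^c\to C^c$ of degree at most $r$. The $r$-jet of a germ is its Taylor polynomial in $J^r_c$. Call a germ $G$ *$r$-firm* if $\|G(h)\|\ge\gamma\|h\|^r$ near $0$ for some $\gamma>0$. This property depends only on the $r$-jet. By Rouché's theorem, so does the multiplicity of an $r$-firm germ.

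By Nakayama's lemma, $\mu(G)\ge j$ if and only if $\dim\mathcal O_0/((G)+\mathfrak m^j)\ge j$, where $\mathfrak m$ is the maximal ideal. Thus the sets $\{\mu\ge j\}\subset J^r_c$ are algebraic, and $\mu$ takes finitely many values on $J_c^r$.

Three preliminary lemmas are needed. The first is a quantitative form of Tougeron's principle that finite determinacy holds in general [19].

**Lemma 2.1** *The jets that are not $r$-firm form a semialgebraic set $W^r\subset J^r_c$ of codimension at least $c+r$.*

**Proof** We have $W^0=\{0\}$, and truncation maps $W^r$ into $W^{r-1}$. It is enough to show that $W^r$ has codimension at least one in each fiber of the truncation.

Fix $G\in J_c^{r-1}$, and let $\nu(h)$ be the vector of all monomials of degree $r$. The fiber consists of the maps $G+A\nu$, where $A$ is a matrix. The graph of $h\mapsto[G(h):\nu(h)]$, $h\ne0$, has an irreducible closure of dimension $c$. The fiber $\Lambda$ of this closure over $h=0$ has dimension at most $c-1$.

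If $G+A\nu$ is not $r$-firm, then $\|G+A\nu\|/\|\nu\|\to0$ along a sequence $h\to0$. A subsequence gives a point $[a:b]\in\Lambda$ with $b\ne0$ and $a+Ab=0$. Each such point imposes $c$ independent conditions on $A$. These matrices $A$ therefore form a set of codimension at least one. □

**Lemma 2.2** *Let $Z$ be semialgebraic, and let $\Theta(z,Q)$ be a semialgebraic map into a vector space $J$. Suppose that it is affine and surjective in $Q$ for each $z\in Z$. If $S\subset J$ is semialgebraic of codimension $b$, then for almost all $Q$ the set $\{z:\Theta(z,Q)\in S\}$ has dimension at most $\dim Z-b$. It is empty if this number is negative.*

**Proof** Over each $z$, the set $\Theta^{-1}(S)$ has codimension $b$. Project it to the space of $Q$ and apply the formula for the dimensions of fibers. □

The next lemma records the cost of a Lyapunov–Schmidt reduction.

**Lemma 2.3** ***Elimination*** *Let $G\in J^r_c$ be $r$-firm with $G(0)=0$. Let $\delta\ne0$ be a specified minor of $\nabla G(0)$ of order $c-\kappa$, where $1\le\kappa<c$. There is an $r$-firm $\tilde G\in J^r_\kappa$ with $\mu(\tilde G)=\mu(G)$. Its coefficients are fixed polynomials of degree at most $2cr$ in $1/\delta$ and the coefficients of $G$.*

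**Proof** Split $h=(h',h'')$ and $G=(G',G'')$ so that $A=\partial G'/\partial h'(0)$ has determinant $\delta$. Solve $G'=0$ as $h'=\sigma(h'')$. The germ $G''(\sigma(h''),h'')$ is $r$-firm and has the same local algebra as $G$. Let $\tilde G$ be its $r$-jet.

The function $\sigma$ solves $\sigma=H(\sigma,h'')$, where $H=h'-A^{-1}G'$. The coefficients of $H$ have degree at most $c$ in $1/\delta$ and the coefficients of $G$.

We claim that the terms of order $j$ in $\sigma$ have degree at most $2j-1$ in the coefficients of $H$. A monomial of $H$ of degree $a$ in $h'$ and $b$ in $h''$ has $a+2b\ge2$. By induction, its contribution in order $j$ has degree at most $1+2(j-b)-a\le2j-1$. This proves the claim. The coefficients of $\tilde G$ thus have degree at most $1+c(2r-1)$. □

Fix $r\ge4$. A *family of type $(m,c,D,E)$*, with $E\ge1$, consists of an algebraic set $Y\subset C^m$ and a polynomial map $y\mapsto G_y$ from $C^m$ to $J^r_c$, with the following properties.

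- (a) The map has degree at most $E$, and $Y$ is defined in degree at most $2rE$.
- (b) For $y\in Y$, the jet $G_y$ is $r$-firm and $G_y(0)=0$.
- (c) For each $\kappa\geq 0$, the set of $y\in Y$ where $G_y$ has corank $\kappa$ has dimension at most $D-\kappa^2$.

**Theorem 2.1** ***Integral of the Multiplicity*** *Consider a family with $m,c,D\le r$, and let $\Omega\subset C^m$ be defined by one real quadratic inequality. For an absolute constant $C_1$,*

$$\Big|\int_{Y\cap\Omega}\mu(G_y)\,d\chi\Big|\le\big(E\,r^{\log\log r}\big)^{C_1r}.$$

**Proof** We expand the integral recursively. When variables are added, $\Omega$ continues to constrain only the original ones.

*Step 1: Partition.* Divide $Y$ according to the corank $\kappa$ and to the first nonzero minor $\delta$ of order $c-\kappa$ in some fixed ordering. The empty minor is $1$. There are at most $4^c$ pieces. Adjoining $1/\delta$ as a variable identifies each piece with an algebraic set $Y'\subset C^{m+1}$, defined in degree at most $2rE$. Its dimension is at most $D'=D-\kappa^2$. Empty pieces are discarded, so $D'\ge0$.

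If $\kappa=0$, then $\mu=1$ and the piece contributes $\chi(Y'\cap\Omega)$. Assume from now on that $\kappa\ge1$.

*Step 2: Elimination.* If $\kappa^2<c$, replace $G_y$ by the jet of Lemma 2.3, and put $\hat c=\kappa$ and $\hat E=2r^2E$. Otherwise keep $G_y$, and put $\hat c=c$ and $\hat E=E$. In both cases

$$\hat c\le\kappa^2. \tag{2}$$

*Step 3: Completion.* Let $H:C^{\hat c}\to C^{\hat c}$ be a polynomial map with terms of degrees $r+1,\dots,2r+1$, independent of $y$. Put

$$\hat G_y(h)=G_y(h)+H(h)+(h_1^{2r+2},\dots,h_{\hat c}^{2r+2}).$$

This system has no zeros at infinity, so it has exactly $(2r+2)^{\hat c}$ zeros counted with multiplicity. Its multiplicity at $0$ is $\mu(G_y)$. Let

$$Y''=\{(y,h):y\in Y',\ h\ne0,\ \hat G_y(h)=0\}.$$

By Fubini's theorem,

$$\int_{Y'\cap\Omega}\mu(G_y)\,d\chi=(2r+2)^{\hat c}\chi(Y'\cap\Omega)-\int_{Y''\cap\Omega}\mu\big(\hat G_y(h+\cdot)\big)\,d\chi. \tag{3}$$

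At a point with $h_i\ne0$, the products of $h_i^{r+1}$ with polynomials of degree at most $r$ realize every $r$-jet. So Lemma 2.2 applies to the $r$-jet of $\hat G_y(h+\cdot)$, with $Z=Y'\times(C^{\hat c}\setminus0)$ and with $H$ as the parameter.

Choose $H$ accordingly. Since $D'<r$, Lemma 2.1 shows that all these jets are $r$-firm. The jets that vanish at $0$ and have corank $\kappa'$ have codimension $\hat c+\kappa'^2$. They therefore occur on a subset of $Y''$ of dimension at most $D'-\kappa'^2$.

Divide $Y''$ according to the first nonzero $h_i$, and adjoin $1/h_i$. The last integral in (3) becomes a sum of integrals over $\hat c$ families of type

$$(m+\hat c+2,\ \hat c,\ D-\kappa^2,\ \hat E+2r+2).$$

Repeat the three steps for each of them.

*Step 4: Counting.* Each round lowers $D$, so a branch has at most $r$ completions. By (2), $m+3D$ never increases. Every set $Y'$ thus lies in a space of dimension at most $4r+1$.

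An elimination replaces $c\ge2$ by a number below $\sqrt c$. A branch therefore contains at most $1+\log_2\log_2r$ eliminations, and the degree parameter never exceeds

$$E^*=(2r^2)^{1+\log_2\log_2r}\,\big(E+r(2r+2)\big).$$

The integral is now an integer combination of numbers $\chi(Y'\cap\Omega)$. The absolute values of its coefficients sum to at most $4^c(2r+10)^D$. Indeed, by induction on $D$ and by (2), a piece with $\kappa\ge1$ contributes at most

$$(2r+2)^{\hat c}+\hat c\,4^{\hat c}(2r+10)^{D-\kappa^2}\le\big((2r+2)^{\kappa^2}+8^{\kappa^2}\big)(2r+10)^{D-\kappa^2}\le(2r+10)^D.$$

Lemma 1.1 bounds the integral by $(8r+40)^r(4rE^*)^{8r+4}$, which has the stated form. □

## 3 Noetherian Equations

On $C^N$, with coordinates $t\in C^k$ and $u\in C^{N-k}$, $k\ge1$, consider vector fields

$$\xi_i=\frac{\partial}{\partial t_i}+\sum_jR_{ij}(t,u)\frac{\partial}{\partial u_j},\qquad i=1,\dots,k. \tag{4}$$

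We assume that they commute and that the $R_{ij}$ are polynomials of degree at most $d$, where $d\ge1$. Each point lies on a local leaf, parametrized by $t$. Restrictions of polynomials to a leaf are called Noetherian functions. We take $N\ge3$, adding idle coordinates if necessary.

Let $g=(g_1,\dots,g_k)$ consist of polynomials of degree at most $d$ in $(t,u)$, with coefficients holomorphic in a parameter $\epsilon$ near $0$. Fix a point, which we move to the origin, and let $L$ be its leaf. Let $\lambda$ be the number of isolated solutions of

$$g(t,u,\epsilon)=0,\qquad(t,u)\in L, \tag{5}$$

that tend to the origin as $\epsilon\to0$, $\epsilon\ne0$, counted with multiplicity. These solutions lie on the one-dimensional components of the germ $\{g=0\}\subset L\times C$ that are not contained in $\{\epsilon=0\}$. Nothing is assumed about the solutions at $\epsilon=0$.

Write $y=(t,u,\epsilon)$ and add $\partial/\partial\epsilon$ to the fields (4). Near the origin there are holomorphic coordinates $(t,\epsilon,s)$ in which the leaves are the level sets of $s=(s_1,\dots,s_{N-k})$, with $s(0)=0$. Let $\ell_0=\epsilon,\ell_1,\dots,\ell_N$ be a basis of linear forms in $y$, and put $U=\{\ell_0\cdots\ell_N\ne0\}$.

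For a holomorphic function $P$ with $P(0)=0$, write

$$\langle\psi,P\rangle=\int_{\{\|y\|\le\rho,\ P=\eta\}}\psi\,d\chi,\qquad0<\eta\ll\rho\ll1 .$$

This equals $(\psi1_{\{\operatorname{Im}P=0\}})^+(0)$ for $\theta=\operatorname{Re}P$, so Lemma 1.1 applies to it.

We use resolution of singularities [2] in the following form. Let $\psi$ be complex constructible near a point, and suppose it vanishes on the zero sets of finitely many given holomorphic functions. Then, on a smaller neighborhood,

$$\psi\ \text{ is a finite integer combination of functions }\ \pi_*1_{X\setminus\mathcal D}. \tag{6}$$

Here $X$ is a complex manifold, $\pi$ is proper, $\mathcal D$ is a simple normal crossing divisor with finitely many components, and the given functions have no zeros on $X\setminus\mathcal D$. We may also require an ideal generated by some of them to be locally principal on $X$. To obtain (6), resolve each irreducible set occurring in $\psi$ and use induction on dimension.

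The first lemma is a form of A'Campo's formula [1].

**Lemma 3.1** *Let $\psi$ be complex constructible and zero outside $U$. Let $P$ be a unit times $\prod\ell_i^{b_i}$, with positive integers $b_i$. Then $\langle\psi,P\rangle=\sum b_i\langle\psi,\ell_i\rangle$.*

**Proof** By (6) and Lemma 1.1, it suffices to prove the identity for $1_{X\setminus\mathcal D}$ at each point of $\pi^{-1}(0)$. Let $\mathcal D=\{z_1\cdots z_l=0\}$ there. Each of $P,\ell_0,\dots,\ell_N$ is a unit times a nonconstant monomial $z^a$. For any one of them, the unit can be absorbed into a coordinate.

In a small closed ball, the set $\{z^a=\eta\}\setminus\mathcal D$ consists of $a_1$ closed balls if $l=1$. If $l\ge2$, polar coordinates show that it has a torus factor, so its $\chi$ is zero. In both cases $\chi$ is linear in $a$. □

For the next lemma, suppose that $g$ is polynomial in $\epsilon$ as well, and let $R$ be a polynomial in $y$. Let $y_h$ be the point on the leaf of $y$ whose coordinates $(t,\epsilon)$ are shifted by $h\in C^{k+1}$. For $y\in U$ and $\beta\in C^{N+1}$, define the germ

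$$G_{y,\beta}(h)=\Big(g(y_h),\ \ R(y_h)-R(y)+\sum_i\beta_i\log\frac{\ell_i(y_h)}{\ell_i(y)}\Big). \tag{7}$$

Put $\phi_\beta(y)=\mu(G_{y,\beta})$ on $U$, and $\phi_\beta=0$ elsewhere. When $\beta$ is positive and rational with common denominator $\nu$, put

$$P_\beta=e^{\nu R}\prod_i\ell_i^{\nu\beta_i}.$$

At a zero $y\in U$ of $g$ near the origin, $\phi_\beta(y)$ is then the local degree of the map $(g,s,P_\beta)$.

**Lemma 3.2** ***Only One Leaf Contributes*** *Suppose that, for some $r$, all germs (7) are $r$-firm. Then every nonempty open subset of the positive orthant contains a rational $\beta$ such that*

$$\langle\phi_\beta,P_\beta\rangle=\langle\phi_\beta1_{\{s=0\}},P_\beta\rangle .$$

**Proof** Let $S_j=\{s_1=\dots=s_{j-1}=0,\ s_j\ne0\}$. We find $\beta$ such that $\langle\phi_\beta1_{S_j},P_\beta\rangle=0$ for all $j$.

*Step 1: Choice of $\beta$.* The function $\phi_\beta(y)1_{S_j}(y)$ is complex constructible in $(y,\beta)$. Apply (6) for $y$ near $0$ and $\beta$ in a small complex ball $B$ centered in the given open set. Use the functions $s_j,\ell_0,\dots,\ell_N$ and the ideal $(\ell_0,\dots,\ell_N)$.

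In each $X$, the set $\{y=0\}$ is a union of components of $\mathcal D$ and is proper over $B$. Consider those intersections of components of $\mathcal D$ that lie in this set. By the theorems of Remmert and Sard, their critical values in $B$ form a proper analytic subset. We take $\beta$ outside it. Near $\{y=0\}$, the fiber of $X$ over $\beta$ is then a manifold on which $\mathcal D$ has normal crossings.

At a point $\zeta$ of this fiber with $y=0$, the functions $s_j$ and $\ell_i$ are units times monomials $z^b$ and $z^{c^i}$. All these exponent vectors are nonzero. Only finitely many systems of exponent vectors occur on $X$. For each system in which some $c^i$ is not proportional to $b$, we also exclude the $\beta$ for which $\sum\beta_ic^i$ is proportional to $b$. They form a proper linear subspace.

A proper analytic subset of $B$ contains no open subset of $R^{N+1}$. So a rational $\beta$ in the given open set survives the exclusions for all $j$. Fix it, restrict to the fibers over it, and write $\phi=\phi_\beta$ and $P=P_\beta$.

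*Step 2: Two kinds of charts.* At $\zeta$, the function $P$ is a unit times $z^a$, where $a=\nu\sum\beta_ic^i$. Also $\|y\|=|z^c|e^{\omega(z)}$, where $c$ is one of the $c^i$ and $\omega$ is real analytic. If $a$ is proportional to $b$, then so are all $c^i$, and hence $a$ is proportional to $c$. One of the following therefore holds.

(I) The vector $a$ is proportional to $c$. Then $P$ vanishes near $\zeta$ only where $y=0$.

(II) The vector $a$ is proportional to neither $b$ nor $c$.

In case (II), multiplying the $z_i$ by units makes $P=z^a$ and $s_j=z^b$ exactly. Choose real vectors $w,w'$ with

$$a\cdot w=a\cdot w'=0,\qquad b\cdot w=1,\qquad c\cdot w'=1.$$

Let $v_0$ generate the rotations $z_i\mapsto e^{\sqrt{-1}\,w_i\tau}z_i$, and let $v_1$ generate the dilations $z_i\mapsto e^{w'_i\tau}z_i$. Since $v_1$ vanishes at $\zeta$, the field

$$v=v_0-\frac{v_0\omega}{1+v_1\omega}\,v_1 \tag{8}$$

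is real analytic near $\zeta$. Its flow preserves $\mathcal D$, $P$ and $\|y\|$, and increases $\arg s_j$ at unit speed.

Cover the compact sets $\pi^{-1}(0)$ by the interiors of finitely many compact charts of these two kinds. For small $\rho$, the interiors cover the preimages of $\{\|y\|\le\rho\}$. For $\eta\ll\rho$, compactness shows that no chart of kind (I) meets $\{\|y\|=\rho,\ P=\eta\}$.

*Step 3: Rotation.* For $\theta\in R$, let $\psi(y,\theta)$ be $\phi(y)$ times the indicator of the conditions

$$y\in S_j,\qquad \|y\|\le\rho,\qquad P(y)=\eta,\qquad e^{-\sqrt{-1}\,\theta}s_j(y)>0 .$$

We claim that $\psi^+=\psi$ with respect to the coordinate $\theta$. Both vanish unless $\|y\|\le\rho$, $P(y)=\eta$ and $g(y)=0$. Assume these conditions, allowing $s_j(y)=0$.

Suppose $\|y\|=\rho$. All preimages of $y$ lie inside charts of kind (II). There the lifted conditions, and the set $X\setminus\mathcal D$, are invariant under $v+\partial/\partial\theta$. Parts 1 and 2 of Lemma 1.1 give the claim.

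Suppose $\|y\|<\rho$. Since $P(y)\ne0$, we have $y\in U$, so $(g,s,P)$ is finite at $y$. Take a small closed ball $K$ around $y$, inside $U\cap\{\|y'\|<\rho\}$, containing no other point of its fiber. By conservation of the local degree, $(s,P)_*(\phi1_K)$ is the constant $\phi(y)$ near $(s(y),\eta)$. The direct image of $\psi1_K$ under $(s,P,\theta)$ is thus locally $\phi(y)$ times the indicator of

$$s_1=\dots=s_{j-1}=0,\qquad P=\eta,\qquad e^{-\sqrt{-1}\,\theta}s_j>0 .$$

This set is invariant under rotating $s_j$ and translating $\theta$ together. Lemma 1.1 again gives the claim.

Now push $\psi$ forward to the $\theta$-axis. By the claim and Lemma 1.1, the result is a right-continuous step function. Its integral over $[0,2\pi)$ is zero, because half-open intervals have $\chi=0$. By Fubini's theorem, that integral is $\langle\phi1_{S_j},P\rangle$. □

**Theorem 3.1** ***Local Number of Solutions*** *There is an absolute constant $C_2$ such that, for commuting fields (4) and every system (5) as above,*

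$$\lambda\le\Delta(N,d):=\Big\lfloor\big(d\,N^{\log\log N}\big)^{C_2N}\Big\rfloor .$$

*In particular, an isolated solution of a system that does not depend on $\epsilon$ has multiplicity at most $\Delta(N,d)$.*

**Proof** Assume $\lambda>0$. Choose $\ell_1,\dots,\ell_N$ so that none vanishes identically on a branch of the solutions being counted. Put $r=2N+2$.

*Step 1: Perturbation.* A positive subanalytic function of small $\epsilon>0$ is bounded below by a power of $\epsilon$ [3]. Hence there are $A_1,A_2$ with the following properties for small $\epsilon>0$. The closed balls in $L$ of radius $\epsilon^{A_1}$ around the counted solutions are disjoint, lie in $U$ and contain no other solutions. On their boundaries, $\|g\|\ge\epsilon^{A_2}$.

Take an integer $A>A_2$. Truncate $g$ below order $A$ in $\epsilon$, and add $\epsilon^AQ(t,\epsilon)$, where $Q$ is a polynomial map of degree at most $r$. By Rouché's theorem, the new system still has $\lambda$ solutions in these balls for small $\epsilon$. We call it $g$ again.

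Let $R(t,\epsilon)$ also have degree at most $r$. Fix $(y,\beta)\in U\times C^{N+1}$. As $(Q,R)$ varies, the $r$-jet of (7) ranges affinely over all jets whose last component vanishes at $0$. In this space of jets, $W^r$ has codimension at least $k+r$, whereas $U\times C^{N+1}$ has dimension $r$.

By Lemma 2.2, we can choose $(Q,R)$ so that all germs (7) are $r$-firm. We can also arrange, for every $\kappa$, that the pairs $(y,\beta)$ with $g(y)=0$ and corank $\kappa$ form a set of dimension at most $r-\kappa^2$.

*Step 2: Upper bounds.* Fix $\beta$ and $\epsilon=\eta$. Adjoin the variable $1/(\ell_0\cdots\ell_N)$ to $(t,u)$. Each $\xi_i$ raises degrees by at most $d-1$, and each $1/\ell_i$ has degree at most $N+1$. Expanding the logarithms shows that the $r$-jet of (7) has degree at most $r(d+N+1)\le r^2d$. This degree does not depend on $A$, because $\epsilon$ is a constant on the slice.

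Over $\{g=0\}$, these jets form a family of type $(N+1,k+1,r,r^2d)$. Theorem 2.1 gives, for a suitable $C_2$,

$$|\langle\phi_\beta,\ell_0\rangle|\le\Delta(N,d). \tag{9}$$

The same theorem on the slices $\ell_i=\eta$ gives $|\langle\phi_\beta,\ell_i\rangle|\le T$. The number $T$ depends on $A$, but not on $\beta$.

*Step 3: The central leaf.* Since the germs (7) have finite multiplicity, the closure of $\{g=0,\ s=0\}\cap U$ is a curve. Hence $\langle\phi_\beta1_{\{s=0\}},\ell_i\rangle\ge0$ for every $i$.

Near the origin, $\epsilon$ is a local coordinate at each nonzero point of each branch. At such a point, the multiplicity of the zero of $g(\cdot,\epsilon)$ equals the multiplicity of the branch. The value of $\phi_\beta$ is a positive multiple of this number. By Step 1,

$$\langle\phi_\beta1_{\{s=0\}},\ell_0\rangle\ge\lambda .$$

Apply Lemma 3.2 in the open set where $T\sum_{i\ge1}\beta_i<\beta_0$, and expand both sides by Lemma 3.1. Together with (9), this gives

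$$\beta_0\lambda\le\sum_i\beta_i\langle\phi_\beta1_{\{s=0\}},\ell_i\rangle=\sum_i\beta_i\langle\phi_\beta,\ell_i\rangle<\beta_0\big(\Delta(N,d)+1\big).$$

The theorem follows because $\lambda$ is an integer. □

Since nonisolated solutions are allowed, Theorem 3.1 yields a gradient inequality at every point. We use the description of Łojasiewicz exponents by the normalized blow-up, due to Lejeune-Jalabert and Teissier [14].

**Theorem 3.2** ***Gradient Inequality*** *Let $f(t)$ be the restriction of a polynomial to a leaf of the commuting fields (4). Suppose that the polynomials $f_i=\xi_if$ have degree at most $d$, and put $\Delta=\Delta(N,d)$. For every point $\bar t$ of the leaf there is $\gamma>0$ such that, near $\bar t$,*

$$\|\nabla f(t)\|\ge\gamma\,|f(t)-f(\bar t)|^{\Delta/(\Delta+1)}.$$

**Proof** We may assume that $f$ is nonconstant, $f(\bar t)=0$ and $\nabla f(\bar t)=0$. Take a neighborhood in which $f$ vanishes on its critical set. Let $\pi$ be the normalized blow-up of the ideal $(f_1,\dots,f_k)$ over this neighborhood.

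Let $\zeta$ be a general point of a component $H$ of the exceptional divisor. One of the $f_i$, say $f_1$, generates the ideal at $\zeta$. Let $v$ be its order along $H$.

The map $(t,[\nabla f])$ is finite. So $k-1$ of the functions $t_i$ and $f_i/f_1$ are coordinates on $H$ near $\zeta$. Fixing their values defines a smooth curve transversal to $H$, on which $f_1=\epsilon$ has $v$ solutions tending to $\zeta$. Their images are distinct isolated solutions of $k$ equations of the forms

$$t_i=\text{const},\qquad f_i=\text{const}\cdot f_1,\qquad f_1=\epsilon .$$

Theorem 3.1 at $\pi(\zeta)$ gives $v\le\Delta$.

Along transversal curves, $f$ vanishes at $H$ and its derivative vanishes to order at least $v$. Thus $f$ has order at least $v+1$ along $H$. Since $\Delta(v+1)\ge(\Delta+1)v$, the quotient of $f^\Delta$ by the $(\Delta+1)$st power of a local generator has no polar divisor. By normality it is holomorphic. As $\pi$ is proper, $|f|^\Delta/\|\nabla f\|^{\Delta+1}$ is bounded near $\bar t$. □

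## 4 Exponential Sums and the Linear Complementarity Problem

Consider the system

$$F_i(x)=\sum_{j=1}^mc_{ij}e^{a_j^Tx}=0,\qquad i=1,\dots,n, \tag{10}$$

with real data $c_{ij}$ and $a_j\in R^n$. In the variables $e^{x_i}$, this is a general fewnomial system with $m$ monomials. A solution is *nondegenerate* if the Jacobian is nonsingular there.

**Theorem 4.1** *Let $\Delta=\Delta(n+2m,2)$, and let $\bar x\in R^n$ solve (10).*

*(i) If $\bar x$ is isolated among the complex solutions, its multiplicity is at most $\Delta$.*

*(ii) There is a neighborhood of $\bar x$ in which every system (10) with sufficiently close coefficients and exponents has at most $\Delta$ nondegenerate real solutions.*

*(iii) Let $S$ be the real solution set. There is $\tau>0$ such that, for real $x$ near $\bar x$,*

$$\operatorname{dist}(x,S)\le\tau\|F(x)\|^{2/(\Delta+1)}.$$

**Proof** Take $t=(x,z)\in C^{n+m}$ and $u\in C^m$, with the commuting fields $\partial/\partial x_i$ and $\partial/\partial z_j+u_j\,\partial/\partial u_j$. On the leaf $u=e^z$, system (10) reads

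$$z_j-a_j^Tx=0,\qquad\sum_jc_{ij}u_j=0. \tag{11}$$

The data occur only in these equations, and not in the fields. Part (i) follows from Theorem 3.1.

Suppose (ii) fails. Consider the semianalytic set of tuples consisting of data and $\Delta+1$ distinct nondegenerate solutions. Its closure contains the original data together with $(\bar x,\dots,\bar x)$. The curve selection lemma gives an analytic arc that starts at this point and lies in the set for $\epsilon>0$. Along the arc, (11) is a system (5) with $\lambda\ge\Delta+1$. This contradicts Theorem 3.1.

For (iii), take $t=x$, with the commuting fields $\partial/\partial x_i+\sum_j(a_j)_iu_j\,\partial/\partial u_j$ and the leaf $u_j=e^{a_j^Tx}$. The function $f=\frac12\sum F_i^2$ and its derivatives have degree at most two. Theorem 3.2 gives $\|\nabla f\|\ge\gamma f^{\Delta/(\Delta+1)}$ near $\bar x$.

Follow the real steepest descent curve of $f$ from $x$ at unit speed. Along it, $f^{1/(\Delta+1)}$ decreases at rate at least $\gamma/(\Delta+1)$. If $x$ is close enough to $\bar x$, the curve stays in the neighborhood and reaches $S$ within length $(\Delta+1)f(x)^{1/(\Delta+1)}/\gamma$. □

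Equation (1) has the form (10) with $m=2n+1$, and its data depend continuously on $(M,q,\alpha)$. This proves the following.

**Theorem 4.2** *There are numbers $\Delta_n=2^{O(n\log n\log\log n)}$ such that, for every $M\in R^{n\times n}$, $q\in R^n$ and $\alpha>0$, conclusions (i)–(iii) of Theorem 4.1 hold at every solution of (1) with $\Delta=\Delta_n$. In (ii), all of $M$, $q$ and $\alpha$ may be perturbed.*

## 5 Lower Bounds

Two examples show that exponential growth is unavoidable. Let $\alpha=1$, $p(z)=\log(1+e^z)$ and $w=Mx+q$. Equation (1) holds exactly when $x=p(z)$ and $w=p(-z)$ for $z=x-w$. Put

$$\varphi(z)=p(z)+p(-z)-2\log2=2\log\cosh(z/2)=z^2/4+O(z^4).$$

**Example 5.1** Let $M=-I$ and $q=(2\log2+\epsilon)\mathbf 1$. Then (1) becomes $\varphi(z_i)=\epsilon$ for all $i$. At $\epsilon=0$, the solution $\bar x=(\log2)\mathbf 1$ has multiplicity $2^n$. For $\epsilon>0$, it splits into $2^n$ nondegenerate real solutions.

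**Example 5.2** Define $M$ and $q$ by solving for $w$ the triangular system

$$x_i+w_i-2\log2=x_{i+1}-w_{i+1}\quad(i<n),\qquad x_n+w_n=2\log2 .$$

Then (1) becomes $z_{i+1}=\varphi(z_i)$ for $i<n$ and $\varphi(z_n)=0$. Its only real solution is $\bar x=(\log2)\mathbf 1$.

Take $z_1=\sigma$, $z_{i+1}=\varphi(z_i)$ and $x=p(z)$. The vector $p(-z)$ satisfies the triangular system, except for an error $O(\sigma^{2^n})$ in the last equation. The residual of (1) at $x$ is therefore $O(\sigma^{2^n})$, while $\|x-\bar x\|\sim|\sigma|/2$. No error bound with exponent larger than $2^{-n}$ holds here.

Table 1 collects the bounds for (1).

| *Local quantity* | *From [9]* | *Theorem 4.2* | *Attained* |
|---|---|---|---|
| Multiplicity of an isolated solution | $2^{O(n^2)}$ | $2^{O(n\log n\log\log n)}$ | $2^n$ |
| Nondegenerate solutions branching from a point | $2^{O(n^2)}$ | $2^{O(n\log n\log\log n)}$ | $2^n$ |
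| Reciprocal of the error bound exponent | $2^{O(n^2)}$ | $2^{O(n\log n\log\log n)}$ | $2^n$ |

**Table 1** Worst-case local behavior of the smoothed complementarity equation

All three quantities thus have worst-case size $2^{n^{1+o(1)}}$. We have not proved such a bound for the total number of real solutions. The neighborhoods and the constants $\gamma$ and $\tau$ depend on the data, and the proof gives no estimate for them. It also does not cover Noetherian systems whose vector fields fail to commute, which are allowed in [6, 11].
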